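# An Exact Brownian Criterion for Quasi-Stability of Regular Controlled Networks with Synchronized Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single batch of $d$ synchronized queues with equal arrival rates and spare capacity is null-recurrent (quasi-stable) for $d\in\{2,3\}$ and transient for $d\ge4$. We treat the same question for controlled networks of batches, conventional queues, routers and shared servers, including the boundary of the capacity region. We assume finitely many controls, bounded increments and three regularity conditions: every queue can be filled, the workload noise is non-degenerate, and any backlog that can be drained on average can also be built up.

If such a network is neither overloaded nor stabilizable, then some policy makes it null-recurrent exactly when an associated Brownian control problem is recurrent. Otherwise it is transient under every policy. No borderline case is excluded. For a two-dimensional workload with constant covariance, the criterion says that two cone angles add up to at least $\pi$. A network of 14 batches shows that the third condition cannot be dropped.

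**Index Terms.** Synchronized Queues, Network Control, Null-Recurrence, Brownian Networks

## I. Introduction

A server of synchronized queues needs a customer from each of them. The differences between these queues are therefore out of its reach, which rules out a stationary distribution [2], [3]. Schoeffauer and Wunder [1] found that a weaker property survives in low dimension: with two or three queues, the backlog keeps returning to a finite set. Their stated goal is a theory for networks, in which batches are combined with conventional queues and a controller distributes scarce resources.

The usual tools for networks address positive recurrence, which is a matter of mean drifts [4], [5]. This includes the recent exact criteria for matching on hypergraphs [6], [7]. Mean drifts cannot separate null-recurrence from transience. That finer question has been answered for particular uncontrolled systems, such as zero-drift walks in a quadrant [8] and Jackson networks with critically loaded nodes [9]. For controlled zero-drift walks in free space, there are sufficient conditions for transience [10], [11]. For controlled diffusions in free space, recurrence is decided by a scaling exponent [12]. A network combines these difficulties. Queues must stay non-negative, idle time at a bottleneck is lost for good, and the schedule changes both the drift and the noise.

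We prove a necessary and sufficient criterion for regular networks of any size. It plays the role for quasi-stability that the fluid model plays for stability. The main obstacle is that natural examples, including the batch with $d=3$, sit exactly on the threshold, where convergence to a diffusion does not decide recurrence. We show that a recurrent Brownian model can play an almost fair game on the logarithm of the backlog, from every state. A fair game for $\ln r$ is a strictly favourable game for $\ln\ln r$, and this margin absorbs the approximation errors.

Several ingredients are borrowed. The workload reduction is due to Harrison and Van Mieghem [13]. Periodic planning with safety stocks goes back to [14], and controlled workload variance appears in [15]. We use the mirror coupling of Lindvall and Rogers [16]. A doubly logarithmic test function is also used in [1].

Section II gives the model and the main theorem. Section III develops the correspondence with a Brownian network. Section IV proves the theorem case by case and ends with the counterexample.

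## II. System Model

There are $d$ queues and a finite set $V$ of controls. Control $v$ comes with a vector $b_v\in\mathbb N^d$ and a finitely supported law $\nu_v$ on $\{\xi\in\mathbb Z^d:\xi\ge-b_v\}$, with mean $\mu_v$ and covariance $\Sigma_v$. It is admissible if $q_t\ge b_v$. The state evolves by
$$q_{t+1}=q_t+\xi_t,\tag{1}$$
where $\xi_t$ has law $\nu_{v_t}$ given the past and the chosen control $v_t$. Policies may be randomized and history dependent. A policy is *stationary* if $v_t$ is a function of $q_t$.

The main example is
$$q_{t+1}=q_t+R\,\mathrm{diag}(m_t)\,v_t+a_t.\tag{2}$$
Column $j$ of $R$ lists what one service of server $j$ removes and adds. The 0-1 vector $v_t\in V$ selects the active servers. The Bernoulli vector $m_t$ marks the successful services and has positive mean. The arrivals $a_t$ are bounded, i.i.d. and independent of the services. The batch of [1] has $R=-\mathbf 1$. Model (1) also covers random routing and, by uniformization, networks with Poisson arrivals and exponential services.

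Let $\mathcal E$ be the linear span of all possible increments. We use the state space $\mathcal E\cap\mathbb N^d$. The network is

- *stable* if, under some stationary policy, it almost surely enters a positive recurrent class from every initial state;
- *quasi-stable* if it is not stable, but the same holds with a null-recurrent class;
- *unstable* if $|q_t|\to\infty$ almost surely, for every policy and initial state.

For $T\in\mathbb R^V$ write $\mu(T)=\sum_vT_v\mu_v$, and let $\Gamma=\{\mu(T):T\ge0\}$. A probability vector $u$ is *balanced* if $\mu(u)=0$. If there is none, the network is *overloaded*. Some linear functional then has drift at least 1 under every control, so the network is unstable. From now on we exclude this case.

A control is *basic* if some balanced vector gives it positive weight. Let $V_0$ be the set of basic controls, and fix a balanced $u^\circ$ that is positive on $V_0$. The cone generated by the basic means is a subspace $L$. Let $\Pi$ be the orthogonal projection onto the *workload space* $W=\mathcal E\cap L^\perp$, and put
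$$k=\dim W,\qquad K=\Pi(\mathcal E\cap\mathbb R_+^d),\qquad C=\Pi\Gamma,\qquad Z=L\cap\mathbb R^d_+.$$
The workload $\Pi q$ generalizes the excess of [1]. It stays in $K$, and non-basic controls push it in the directions of $C$. The cone $Z$ holds the backlogs that carry no workload. Finally, let $\mathcal U$ be the set of probability vectors $u$ on $V_0$ with $\mu(u)\in\operatorname{span}Z$, and let $A(u)=\sum_vu_v\Pi\Sigma_v\Pi$.

The network is **regular** if the following hold.

- **(R1)** Some control has $b_v=0$. Moreover, some policy, run from the empty state for a fixed number of slots, produces a mean backlog $\varphi$ with all entries positive.
- **(R2)** $A(u)$ is positive definite on $W$ for every $u\in\mathcal U$.
- **(R3)** $K\cap(-C)=\{0\}$. Equivalently, $z\ge0$ and $-z\in\Gamma$ imply $z\in\Gamma$.

Condition (R1) excludes deadlocks. Condition (R2) holds in (2) whenever the arrival covariance is non-singular. Condition (R3) holds, for example, if all controls are basic or if each queue can be made to grow on its own.

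**Theorem 1.** *A regular network that is not overloaded is stable if and only if $k=0$. If $k\ge1$, it is either quasi-stable or unstable, and which of the two holds depends only on the means $\mu_v$ and covariances $\Sigma_v$.*

*Suppose in addition that $k\ge1$ and that $A(u)=A$ does not depend on $u\in\mathcal U$.*

*(a) If all controls are basic, the network is quasi-stable if and only if $k\le2$.*

*(b) If $k=2$, it is quasi-stable if and only if*
$$\angle K+\angle C\ge\pi,$$
*where the opening angles are measured in coordinates in which $A$ is the identity.*

*(c) If in some coordinates $K=\mathbb R_+^{k_1}\times\mathbb R^{k_2}$ and $C=\mathbb R_+^{k_1}\times\{0\}$ with $k_1\ge1$, it is quasi-stable if and only if $\chi+k_2\le2$. Here $\chi$ is the cone exponent [17]: a Brownian motion with covariance $A$, started inside $K$, stays there until time $t$ with probability of order $t^{-\chi/2}$.*

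*Proof.* See Sections III and IV. The general criterion is Theorem 2. ∎

To illustrate (a), let $V$ in (2) contain $0$ and the unit vectors. Let the arrival rate lie in the relative interior of the capacity region, which means that all controls are basic. Then $L$ is the column space of $R$ and $\Pi\xi_t=\Pi a_t$, so (R2) and (R3) are automatic. Under (R1), the class is thus read off from
$$k=\dim\mathcal E-\operatorname{rank}R.$$
A single batch with non-singular arrival covariance has $k=d-1$, whatever number of customers a service takes from each queue. This answers the question on asymmetric batches in [1].

Parts (b) and (c) cover networks at full load. For instance, a batch of two queues whose Bernoulli server is exactly as fast as its independent arrivals has $\angle K<\pi$ and $\angle C=0$. It is therefore unstable.

## III. Corresponding Brownian Network

We assume (R1) and (R2) throughout this section, together with $k\ge1$. The letter $c$ denotes positive constants that may change from line to line. We need four elementary facts.

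- The policy of (R1) can be run on top of any backlog without using it. We call one such run a *filling*. Since $\varphi\in\Gamma$ is positive, $e=\Pi\varphi$ lies in $C$ and in the interior of $K$.
- No non-trivial non-negative combination of non-basic means lies in $L$. Hence there is a linear functional $\ell\ne0$ on $\mathcal E$ that vanishes on $L$ and has $\ell(\mu_v)\ge1$ for $v\notin V_0$.
- Every $z\in\Gamma$ equals $\mu(T)$ for some $T\ge0$ with $|T|\le c|z|$. For $z\in L$, basic controls suffice. Likewise, every $w\in K$ has a preimage $\lambda(w)\in\mathcal E\cap\mathbb R^d_+$ with $|\lambda(w)|\le c|w|$.
- Hoffman's bound [18] gives $\operatorname{dist}(q,Z)\le c(|\Pi q|+|q^-|)$ for $q\in\mathcal E$, where $q^-$ is the negative part.

A *Brownian system* with initial state $(y,w)\in Z\times K$ is a process $x_t=(y_t,w_t)$ on some filtered probability space with
$$y_t=y+\int_0^t\mu(u_s)\,ds\in Z,\qquad w_t=w+M_t+Y_t\in K.\tag{3}$$
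Here $u_t\in\mathcal U$ is progressively measurable. The process $M$ is a continuous martingale with $M_0=0$ and $d\langle M\rangle_t=A(u_t)dt$. The *push* $Y$ is adapted and right-continuous, has $Y_{0-}=0$, and has increments in $C$. The component $y$ is needed because a controller can alter the noise for a long time by letting a backlog in $Z$ accumulate.

Any system can be continued forever by the *default control*, which uses $u^\circ$ and pushes along $e$ as much as necessary. We use dynamic programming in its standard weak form [19]: the conditional future after a stopping time is again a Brownian system, and nearly optimal continuations can be selected measurably.

The class of systems is invariant under $(t,y,w)\mapsto(s^2t,s^2y,sw)$. Accordingly we put
$$\|x\|=\max(|w|,|y|^{1/2}),\qquad\|q\|=\max(|\Pi q|,|q|^{1/2}),$$
and
$$f(\varepsilon)=\sup\mathbb P\big[\|x_t\|\le\varepsilon\text{ for some }t\ge1\big],$$
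with the supremum over all systems and initial states. The Brownian network is *recurrent* if $f(\varepsilon)=1$ for all $\varepsilon>0$, and *transient* otherwise. By scaling, recurrence means that the unit ball can be visited arbitrarily late with probability arbitrarily close to 1.

**Theorem 2.** *Consider a regular network that is not overloaded and has $k\ge1$. If its Brownian network is recurrent, it is quasi-stable. Otherwise it is unstable, and there is $a>0$ such that, for every finite set $F$ and initial state,*
$$\mathbb P[q_t\in F\text{ for some }t\ge T]=O(T^{-a})$$
*uniformly over all policies.*

**Theorem 3.** *There is a network of 14 batches that satisfies (R1) and (R2), has a recurrent Brownian network, and is unstable.*

*Proofs.* See Section IV. ∎

**Lemma 4.** *For every Brownian system, the exit time from $\{|w|\le r\}$ has mean at most $cr^2$.*

*Proof.* The process $\ell(Y)$ is non-decreasing, so an increase of $\ell(M)$ by more than $2|\ell|r$ forces an exit. By (R2), the quadratic variation of $\ell(M)$ grows at a rate bounded below. Such an increase thus has conditional probability at least $1/2$ in every interval of length $cr^2$, for large $c$. ∎

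We now let the two models imitate each other. Fix a large $N$ and put
$$h=\lceil N^{7/4}\rceil,\qquad\Delta=N^{9/10}.$$
For each basic $v$, take a random walk $S_v$ with step law $\nu_v$ and a Brownian motion $B_v$ with covariance $\Sigma_v$. Cut both into pieces of duration $h$, and call a pair of simultaneous pieces a *page*. A sum of $h$ bounded, centred i.i.d. vectors can be coupled to a Gaussian vector of the same covariance at $L^2$-distance $O(\ln h)$ [20]. We use this coupling on each page and make all pages independent.

For any fixed $c_*$, with probability $1-O(N^{-1/2})$,
$$|S_v(n)-n\mu_v-B_v(t)|\le\Delta\quad\text{whenever } n,t\le c_*N^2,\ |n-t|\le c_*h.\tag{4}$$
Indeed, the errors of the $O(N^{1/4})$ pages have total mean $O(N^{1/4}\ln N)$. The oscillations over intervals of length $O(h)$ have Gaussian tails on the scale $N^{7/8}$.

One system, the *leader*, is given, and the other, the *follower*, will be constructed. A system that has used $v$ for a total time $T_v$ has read its path $S_v$ or $B_v$ up to $T_v$. Every network policy can be represented in this way. So can a Brownian system that eventually uses the default control. On an extended probability space, martingale representation and Knight's theorem [21, Ch. V] give
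$$M_t=\sum_v\Pi B_v(T_v(t)),\qquad T_v(t)=\int_0^tu_{s,v}\,ds.$$
In both cases, at any stopping time, the unread increments are independent of the leader's history. We draw the other half of each page independently from its conditional law.

The follower learns the leader's history in instalments and always reads ahead. Before it learns the history up to time $t$, it has read each of its own paths at least up to the leader's $T_v(t)+h$. Its unread increments then lie on pages that the leader has not opened, so they are independent of everything it knows. The follower is therefore non-anticipating.

For a state $q$, let $x(q)=(y,\Pi q)$, where $y$ is the point of $Z$ nearest to $q$. Then $\|x(q)\|\le\|q\|$.

**Lemma 5.** *Let $\|q\|\le N$. Suppose a Brownian system started at $x(q)$ reaches $\{\|x\|\le r\}$ by time $N^2$, without leaving $\{\|x\|\le N\}$, with probability $p$. Then some policy started at $q$ stops within $O(N^2)$ slots at a state $q'$ with $\|q'\|\le3N$ and*
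$$\mathbb P\big[\|q'\|\le r+N^{19/20}\big]\ge p-O(N^{-1/2}).$$

*Proof.* The Brownian system leads. Let $\tau$ be the first time it reaches the target or leaves the large ball, capped at $N^2$. Put $t_i=ih\wedge\tau$ for $i\le\lceil N^2/h\rceil$. Define non-negative targets by $p_0=q$ and $p_i=y_{t_i}+\lambda(w_{t_i})$ for $i\ge1$. Define $z_i$ by
$$p_{i+1}-p_i=y_{t_{i+1}}-y_{t_i}+\sum_v\big[B_v(T_v(t_{i+1}))-B_v(T_v(t_i))\big]+z_i.$$
Then $\Pi z_i$ is an increment of $Y$, so $z_i\in\Gamma+L=\Gamma$. If (4) holds and the leader stays in the large ball, then $p_i-y_{t_i}=O(N)$ and $|z_i|\le cN$.

The network first performs $\lceil D\Delta\rceil$ fillings, with a constant $D$ chosen below. It then uses the basic controls in the proportions $u^\circ$ for $c_1h$ slots, where $c_1u_v^\circ\ge2$ on $V_0$. These slots read the walks $S_v$.

In stage $i$ it learns the leader's history up to $t_{i+1}$ and does two things. It advances each $S_v$ to position $\lceil T_v(t_{i+1})+c_1hu_v^\circ\rceil$. It also spends $O(N)$ further slots on controls of total mean $z_i+O(1)$. These further slots and the fillings use fresh randomness. The slots of a stage are interleaved so that every count stays within $O(1)$ of its proportional share. The policy stops early if the leader has left the large ball, if $|z_i|>cN$, if a control is inadmissible, or if $\|q_t\|>2N$.

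There are $O(N^{5/4})$ slots with fresh randomness. By Doob's inequality, their accumulated noise stays below $\Delta$ with probability $1-O(N^{-1/2})$. Suppose that this holds, that (4) holds, and that the leader succeeds. Since $\mu(u^\circ)=0$, the state throughout stage $i$ is within $O(\Delta)$ of the segment
$$D\Delta\varphi+[p_i,p_{i+1}],$$
and it ends within $O(\Delta)$ of the far endpoint. During the initial read-ahead it is within $O(\Delta)$ of $D\Delta\varphi+p_0$. The implied constants do not depend on $D$. As $\varphi>0$, a large $D$ makes every control admissible. No early stop occurs, and $\|q'\|\le r+O(\Delta)$. ∎

**Lemma 6.** *Fix a finite set $F$ and an initial state. For large $N$ and every policy,*
$$\mathbb P\big[q_t\in F\text{ for some }t\in[N^2/2,N^2]\big]\le f(N^{-1/20})+O(N^{-1/2}).$$

*Proof.* Now the network leads. Let $\tau$ be the first time one of the following occurs:

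1. $t\ge N^2/2$ and $q_t\in F$;
2. $t\ge N^2$;
3. the martingale $q_t-q_0-\sum_{s<t}\mu_{v_s}$ exceeds $N^{1.1}$ in norm;
4. the number of non-basic slots exceeds $N^{1.2}$.

Event 3 has negligible probability by Azuma's inequality. Without it, applying $\ell$ shows that a visit to $F$ is preceded by only $O(N^{1.1})$ non-basic slots. It thus suffices to bound the probability of stopping by event 1.

Put $t_i=ih\wedge\tau$ for $i\le\lceil N^2/h\rceil$, and let $T(t)$ count the uses of the basic controls. The vector $\mu(T(t_i))\in L$ is within $O(N^{1.2})$ of $q_{t_i}\ge0$. By Hoffman's bound, there is $T_i'\in\mathbb R^{V_0}$ with $\mu(T_i')\in Z$ and $T_i'=T(t_i)+O(N^{1.2})$. Take $T_0'=0$ and
$$\tilde T_i=T_i'+c_1(h+iN^{1.2})u^\circ.$$
For large $c_1$ these vectors increase, and every entry of $\tilde T_i-T(t_i)$ lies between $2h$ and $O(h)$.

The Brownian follower starts at $0$ and reads the paths $B_v$ along the polygon $0,\tilde T_0,\tilde T_1,\dots$. Its component $y$ moves along segments between points of $Z$, so $y_t\in Z$ and $u_t\in\mathcal U$. It first pushes by $D\Delta e$. Before moving towards $\tilde T_i$, it learns the history up to $t_i$ and pushes by the sum of $\Pi\mu_{v_s}$ over $t_{i-1}\le s<t_i$. If it would leave $K$, it switches to the default control.

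With probability $1-O(N^{-1/2})$, estimate (4) holds and the noise of the non-basic slots stays below $\Delta$. On the way to $\tilde T_i$ we then have
$$w=D\Delta e+\Pi q_{t_i}+O(\Delta).$$
For large $D$ this is interior to $K$, so no switch occurs. If the leader stops by event 1, the follower ends at a time at least $N^2/4$, with $|w|=O(\Delta)$ and $|y|=O(N^{1.2})$. Scaling by $N/2$ finishes the proof. ∎

## IV. Proof of Main Theorem

The central step is a dichotomy for the Brownian network. This is where (R3) enters.

**Lemma 7.** *Let the network be regular, with $k\ge1$.*

*(i) If the Brownian network is transient, then $f(\varepsilon)=O(\varepsilon^a)$ for some $a>0$.*

*(ii) If it is recurrent, then for every $\delta>0$ there is $H$ with the following property. For all large $Q$ and every initial state with $\|x\|\le1$, some system reaches $\{\|x\|\le H/Q\}$ before leaving $\{\|x\|\le HQ\}$ with probability at least $\frac12-\delta$.*

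*Proof.* Put
$$\rho(x)=\max\big(\operatorname{dist}(w,-C),\,|y|^{1/2}\big).$$
By (R3), $c_0\|x\|\le\rho(x)\le\|x\|$ on $Z\times K$ for some $c_0>0$. Pushes cannot decrease $\operatorname{dist}(w,-C)$, so $\rho(x_t)$ has no downward jumps. Moreover, this distance falls by at most $|M_t|$ up to time $t$, and $y$ has bounded speed. For every $\eta>0$ there is therefore $t_\eta>0$ such that all systems started with $\rho\ge1$ satisfy
$$\mathbb P[\rho(x_t)>1/2\text{ for all }t\le t_\eta]\ge1-\eta.\tag{5}$$

Let $\beta(\varepsilon)$ be the supremum of the probability of ever reaching $\{\rho\le\varepsilon\}$ from $\{\rho\ge1\}$. Conditioning at the hitting time and scaling give $\beta(\varepsilon\varepsilon')\le\beta(\varepsilon)\beta(\varepsilon')$ for $\varepsilon,\varepsilon'<1$.

If $\beta$ is somewhere below 1, it thus decays polynomially. By Lemma 4, $\rho$ exceeds $\sqrt\varepsilon$ before time 1 except with probability $O(\varepsilon)$. Hence $f(\varepsilon)\le O(\varepsilon)+\beta(\sqrt\varepsilon)$, and $f$ decays polynomially too.

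If $\beta\equiv1$, then (5) gives $1\le\eta+f(\varepsilon/(c_0\sqrt{t_\eta}))$ for all $\eta>0$ and $\varepsilon<1/2$. So $f\equiv1$. This proves (i). It remains to deduce (ii) from $\beta\equiv1$.

Fix $Q$ and define two non-increasing functions of $s$:

- $P^+(s)$ is the supremum, over all systems started with $\rho\ge s$, of the probability of reaching $\rho\le1/Q$ before $\rho\ge Q$.
- $P^-(s)$ is the infimum, over initial states with $\rho\le s$, of the optimal probability of reaching $\rho\le1/Q$ before $\rho\ge2Q$.

*Step 1: $P^+(1)\ge1/2$.* Suppose not. Observe any system each time $\rho$ has fallen by the factor $Q$ or risen by at least that factor. These times are finite by Lemma 4. The observed values of $\log_Q\rho$ dominate a simple random walk with a fixed upward bias. With probability bounded below, this walk never goes below its starting point and tends to infinity. Then $\beta(1/(2Q))<1$, a contradiction.

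*Step 2: comparison of initial states.* We claim that there are $\kappa>0$ and $D_0\ge2$ such that
$$P^+(s)-P^-(s)\le(1-\kappa)\big(P^+(s/2)-P^-(Ds)\big)_++\frac1D\tag{6}$$
whenever $D\ge D_0$ and $2/Q<s\le Q/D$.

Take any system that competes for $P^+(s)$ as leader. Since $\rho$ has no downward jumps, we may assume that it starts at $(y^*,w^*)$ with $\rho=s$. Let a follower start at any $(y,w)$ with $\rho\le s$. We measure lengths in units of $s$, with the corresponding scaling of $y$ and of time.

The follower first moves alone. Write $y^*-y=\mu(T)$ with $T\ge0$ supported on $V_0$ and $1\le\sum_vT_v\le c$. The lower bound is achieved by adding $u^\circ$. The follower pushes by $\gamma e$, for a small constant $\gamma$. It then uses the constant mix proportional to $T$, which lies in $\mathcal U$, for the time $\sum_vT_v$.

Choose $\epsilon>0$ such that the closed $\epsilon$-ball around $e$ lies in $K$. By (R2) and compactness, there is $\kappa_1>0$, independent of the two states, such that with probability at least $\kappa_1$ the noise stays within $\epsilon\gamma$ of the straight path from $0$ to $w^*-w$. The follower then remains in $K$ and arrives at
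$$(y^*,w^*+g),\qquad g\in K,\quad|g|\le c\gamma.$$
If the noise leaves this tube, the attempt is abandoned at once. In either case $\rho$ has stayed below a constant $D_0$.

After a successful attempt, start the leader independently. If $g\ne0$, let $n=g/|g|$ and define from the leader's noise
$$G_t=|g|-2\int_0^t\frac{n^\top A(u_\sigma)^{-1}\,dM_\sigma}{n^\top A(u_\sigma)^{-1}n}.$$
The martingale $M_t+(G_t-|g|)n$ has the same bracket as $M$, because its increments are those of $M$ reflected in the inner product $A(u_t)^{-1}$. The follower uses this martingale together with the leader's $u$ and $Y$. Its workload is $w_t+G_tn$, which lies in $K$ as long as $G_t\ge0$. When $G$ reaches 0, the two systems merge and stay together. If $g=0$, they are merged from the start.

The quadratic variation of $G$ grows at a rate bounded below. We can therefore fix $\gamma$ so small that $|g|\le1/2$ and that the merger occurs before $t_{1/4}$ with probability at least $3/4$. By (5), the leader reaches $\rho=1/2$ unmerged with probability at most $1/2$. By the maximal inequality, $G$ reaches $D/2$ before 0 with probability at most $1/D$.

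Return to the original units, and compare the two success probabilities at the first of the following events. Before then, the follower has $\rho<Q+Ds/2<2Q$.

- The leader reaches $\rho\ge Q$. It has failed.
- The systems merge. The follower succeeds whenever the leader does.
- Their distance reaches $Ds/2$. This contributes at most $1/D$.
- The leader reaches $\rho=s/2$. Its conditional success probability is at most $P^+(s/2)$. The follower has $\rho\le Ds$ and can achieve $P^-(Ds)$, up to an arbitrarily small loss.

The bounds in the last case also apply after an abandoned attempt. These two situations together have probability at most $1-\kappa_1/2$. This proves (6) with $\kappa=\kappa_1/2$.

*Step 3: choice of scale.* Fix $D\ge D_0$ and an integer $J$ with $(2/J+1/D)/\kappa<\delta$, and let $Q>2D^J$. The functions $P^\pm$ are monotone with values in $[0,1]$. By telescoping, one of the scales $s=D^{-1},\dots,D^{-J}$ satisfies
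$$P^+(s/2)-P^+(s)+P^-(s)-P^-(Ds)\le2/J.$$
For this $s$, inequality (6) gives $P^+(s)-P^-(s)<\delta$. With Step 1,
$$P^-(D^{-J})\ge P^-(s)>P^+(1)-\delta\ge\tfrac12-\delta.$$
Scaling by $D^J$ yields (ii) with $H=2D^J/c_0$. ∎

### A. Case $k=0$

Here $\Gamma=\mathcal E$. From a state with large $r=|q|$, perform $\lceil Dr^{2/3}\rceil$ fillings. Then interleave $O(r)$ controls of total mean $-q+O(1)$, stopping if one is inadmissible. For large $D$, Azuma's inequality shows that with probability $1-o(1)$ there is no early stop and the final state is $O(r^{2/3})$. In any case it is $O(r)$.

Outside a finite set, such a round thus halves the expected norm and takes $O(r)$ slots. The finite set is reached in finite expected time. As there are finitely many controls, a stationary policy minimizes this expected time [22]. The network is stable.

Conversely, let a stationary policy have a positive recurrent state with return time $\tau$. By optional stopping, the expected frequencies $u$ of the controls during a cycle are balanced. Only basic controls are used, so $\Pi q_t$ is a martingale, and
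$$0=\mathbb E|\Pi q_\tau-\Pi q_0|^2=\mathbb E[\tau]\operatorname{tr}A(u).$$
By (R2), this forces $k=0$.

### B. Case $k\ge1$, Transient Brownian Network

Apply Lemma 6 with $N^2=2^j$. By Lemma 7(i), the probability of visiting $F$ during $[2^{j-1},2^j]$ decays geometrically in $j$, uniformly over policies. Summation gives the bound in Theorem 2. Every finite set is visited only finitely often, so the network is unstable.

### C. Case $k\ge1$, Recurrent Brownian Network

Fix $\delta\in(0,0.01)$. Let the network be at $q$ with $r=\|q\|$ large, and put
$$Q=r^{0.01},\qquad N=r^{1.01+\delta}.$$
By Lemma 7(ii) and scaling, some Brownian system started at $x(q)$ reaches size $Hr^{0.99}$ before exceeding $Hr^{1.01}$ with probability at least $\frac12-\delta$. By Lemma 4, it needs more time than $N^2$ only with probability $O(r^{-2\delta})$.

Since $N^{19/20}\le r^{0.97}$, Lemma 5 gives a round of network operation of finite duration whose final state satisfies
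$$\|q'\|\le r^{1.01+2\delta}\ \text{ always},\qquad\mathbb P\big[\|q'\|\le r^{0.99+\delta}\big]\ge\tfrac12-2\delta.$$
This holds for all $r>r_0$. Repeat such rounds. Until the finite set $F=\{\|q\|\le r_0\}$ is reached, $\ln\ln\|q\|$ is dominated by a random walk with mean step
$$\left(\tfrac12-2\delta\right)\ln(0.99+\delta)+\left(\tfrac12+2\delta\right)\ln(1.01+2\delta).$$
As $\delta\to0$, this tends to $\frac12\ln0.9999<0$. For small $\delta$, the set $F$ is therefore reached almost surely from every state.

By Ornstein's theorem [23], the probability of reaching a set in a countable decision process can be approximated uniformly by a stationary policy. Some stationary policy thus reaches $F$ with probability at least $1/2$ from every state. By Lévy's zero-one law it does so almost surely, and hence infinitely often. The chain enters a recurrent class, which is null-recurrent by Subsection A. This proves Theorem 2.

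The data of the Brownian network, including $\mathcal E$, are determined by the $\mu_v$ and $\Sigma_v$. The first part of Theorem 1 follows.

### D. Cases with Constant Covariance

Now $M$ is a Brownian motion under every control. We can keep $y=0$ by using $u^\circ$, so only $w$ matters.

*(a)* Here $C=\{0\}$, so $e=0$ and $K=W$. The workload is a free Brownian motion. It returns to the unit ball at arbitrarily late times exactly for $k\le2$. For $k\ge3$, the probability of a visit after time $T$ tends to 0 uniformly in the starting point.

*(b)* If $K=W$, then $C=\{0\}$ and the workload is a planar Brownian motion, in agreement with $\angle K=2\pi$. Otherwise, use polar coordinates $(r,\theta)$ with
$$K=\{0\le\theta\le\omega\},\qquad C=\{\gamma_1\le\theta\le\gamma_2\}.$$
Since $C$ meets the interior of $K$ and (R3) holds, we have $\omega-\pi<\gamma_1<\omega$ and $0<\gamma_2<\pi$. Put $\alpha=(\pi-\omega-\gamma_2+\gamma_1)/\omega$.

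If $\alpha>0$, consider the harmonic function
$$\psi=r^{-\alpha}\sin(\alpha\theta+\gamma_2).$$
On $K$, the argument of the sine runs from $\gamma_2$ to $\pi-\omega+\gamma_1$, so $\psi$ is of order $r^{-\alpha}$. The direction of $-\nabla\psi$ is $(\alpha+1)\theta+\gamma_2-\pi/2$. This lies in $[\gamma_2-\pi/2,\gamma_1+\pi/2]$, so no push increases $\psi$. Hence $\psi(w_t)$ is a non-negative local supermartingale. The probability of going from $|w|\ge\sqrt\varepsilon$ to $|w|\le\varepsilon$ is $O(\varepsilon^{\alpha/2})$, and Lemma 4 gives transience.

If $\alpha\le0$, shrink $C$ to a cone that contains $e$ and has $\alpha=0$. Reflect in direction $\gamma_2$ on the side $\theta=0$ and in direction $\gamma_1$ on the side $\theta=\omega$. The reflection angles, measured from the inward normals towards the corner, are $\gamma_2-\pi/2$ and $\omega-\pi/2-\gamma_1$. Their sum is zero. Such a reflected Brownian motion, started away from the corner, never hits it but returns to each of its neighbourhoods at arbitrarily late times [24], [25]. The Brownian network is recurrent.

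*(c)* Pushes do not affect the last $k_2$ coordinates. Each of the others is at least $\max_{s\le t}(M_{t,i}-M_{s,i})$, and coordinatewise reflection from 0 attains this bound. It suffices to study this minimal system.

Reverse time on $[0,t]$. Use the cone estimate on the first half of the interval and the Gaussian density bound on the second half. This gives
$$\mathbb P[|w_t|\le2]\le c\,t^{-(\chi+k_2)/2},$$
uniformly in the initial values of the last $k_2$ coordinates. A visit to the unit ball is followed by an expected time of at least $c$ in the ball of radius 2. Transience follows when $\chi+k_2>2$.

We have $\chi=1$ for $k_1=1$ and $\chi>1$ for $k_1\ge2$. The remaining cases are thus $k_1=k_2=1$, which is covered by (b), and $k_2=0$ with $\chi\le2$. In the latter case, time reversal gives $\mathbb P[|w_t|\le1]\ge ct^{-\chi/2}$ for $t\ge1$. The expected time spent in the unit ball is infinite. If $f(\varepsilon)<1$, scaling and the strong Markov property would bound it by $\varepsilon^{-2}/(1-f(\varepsilon))$. This completes the proof of Theorem 1. ∎

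### E. A Case without (R3)

We prove Theorem 3. Take one batch of three queues and 13 batches of two queues. All arrivals are independent Bernoulli variables with parameter $1/2$, and each batch has its own reliable server. In each pair, the controller may also scrap one customer per slot from the first queue. Conditions (R1) and (R2) hold, and the basic controls are those without scrapping.

The workload consists of the planar excess $X_t$ of the triple and the vector $z_t\in\mathbb Z^{13}$ of differences in the pairs. The control can only lower the entries of $z$. The Brownian network is recurrent. At sufficiently spaced returns of the planar part to the unit disc, all 13 differences are positive with conditional probability at least $2^{-14}$. When this happens, they can be pushed to zero at once.

In the actual network, scrapping takes time and must be done before it is known whether $X$ will return. Fix a finite set $F$ and put $r_j=2^{8^j}$. Let $\varepsilon_j$ be the supremum of the probability of visiting $F$ before $|X|>r_{j+1}$, over all policies and all initial states with $r_{j-1}-1\le|X|\le r_{j-1}$. The steps of $X$ have length less than 1. We show that $\sum_j\varepsilon_j<\infty$.

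Let $j$ be large, and consider the process until $|X|>r_{j+1}$. A *passage* starts when $|X|\le r_{j-2}$ and ends when next $|X|>r_{j-1}$. Every visit to $F$ lies in a passage. From radius $r_{j-1}+O(1)$, the planar walk reaches radius $r_{j+1}$ before radius $r_{j-2}$ with probability [26, §6.4]
$$\frac{8^{j-1}-8^{j-2}}{8^{j+1}-8^{j-2}}+o(1)=\frac1{73}+o(1).$$
So there is at least one passage with probability at most $79/80$. At any moment, the expected number of passages still to start is at most 80.

Call a passage *ready* if $|z|_\infty\le r_{j-1}^3$ at its start. A passage has mean duration $O(r_{j-1}^2)$, and the entries of $z$ change by at most 2 per slot. The probability that $F$ is visited during a passage that is not ready is therefore $O(1/r_{j-1})$.

Put two passages in the same *group* if $|X|$ does not exceed $r_j$ between them. From the first ready passage of a group onwards, $F$ is visited within that group with conditional probability at most $\varepsilon_{j-1}$. If $n_j$ is the number of groups that contain a ready passage, the probability of visiting $F$ is at most
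$$\varepsilon_{j-1}\,\mathbb E[n_j]+O(1/r_{j-1}).$$

Condition on the history up to the start of the first ready passage. Any passage in a later group starts at least $r_j=r_{j-1}^8$ slots afterwards. It can be ready only if, in each of the 13 pairs, the difference of the arrivals since then is at least $-2r_{j-1}^3$. These differences are independent of each other and of $X$. Given $X$, they are centred with standard deviation at least $cr_{j-1}^4$. Each such passage thus meets this requirement with probability at most $2^{-13}+o(1)$. Consequently
$$\mathbb E[n_j]\le\frac{79}{80}+\frac{80}{2^{13}}+o(1)<0.998.$$
This gives $\varepsilon_j\le0.998\,\varepsilon_{j-1}+O(1/r_{j-1})$, so the $\varepsilon_j$ are summable.

Between the first exits of $X$ from radius $r_j$ and from radius $r_{j+1}$, the set $F$ is visited with probability at most $\varepsilon_j$. By the Borel–Cantelli lemma, it is visited only finitely often under every policy. ∎

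## V. Conclusion

Every regular network with finitely many controls and bounded increments is stable, quasi-stable or unstable. The mean drifts decide overload and stability. In all remaining cases, a Brownian control problem built from the first two moments decides whether some policy returns forever or all policies escape. For networks of the form (2) with spare capacity, this reduces to counting the quantities that service cannot change, and the threshold of [1] is the case of one batch. At full load, the covariances and the geometry of the bottlenecks matter as well.

## VI. Open Questions

Theorem 3 shows that, without (R3), recurrence of the Brownian network no longer suffices for quasi-stability. We do not know the correct criterion there. Even the least number of pairs that makes the network of Section IV-E unstable is unknown to us.

Outside the cases of Theorem 1, the criterion is exact but not in closed form. An efficient way to evaluate it for $k\ge3$ would be useful.

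Finally, our recurrent policy uses the means and covariances of all controls. It remains open whether a single policy without this knowledge, in the spirit of max-weight scheduling [4], is quasi-stable on every regular network that admits quasi-stability.
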